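# Approximating the Delay-Constrained Steiner Netlist Problem: Algorithms and Matching Unique Games Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A netlist consists of many Steiner tree instances that are coupled by a bound on the delay of all signal paths. The delay-constrained Steiner netlist problem asks for trees of minimum total cost that obey this bound. If edge delays are proportional to edge costs and the bound may be exceeded by a factor $1+\epsilon$, shallow-light trees approximate the cost within $\mathcal O(1/\epsilon)$.

We lower this factor to $\mathcal O(1/\sqrt\epsilon)$, in polynomial time for every fixed $\epsilon\in(0,1]$. If the ratio of delay to cost varies by a fixed factor $\rho\le 1/\epsilon$, we obtain $\mathcal O(\sqrt{\rho/\epsilon})$. For two-dimensional unit grids without holes and nets with at most $k$ sinks, we obtain $\mathcal O(\log\kappa/\log\log\kappa)$, where $\kappa=\min\{k,1/\epsilon\}$. Here $\epsilon=0$ is allowed.

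Assuming the Unique Games Conjecture and P $\ne$ NP, these factors are optimal up to constants. Under the same assumptions, for $\epsilon=0$ and every fixed routing graph, the best possible factor is exactly the integrality gap of the fractional relaxation for a single net. The lower bounds use that pins may share a vertex and that nets may be parallel.

## 1 Introduction

The wires of a chip should be short, and signals should pass through them quickly. A signal traverses several Steiner trees within one clock cycle, so a detour in one tree reduces the time left for the others. Deciding which trees may be slow is a central task in timing-driven routing [10].

We study the *delay-constrained Steiner netlist problem* formulated by Khazraei and Held [13]. We are given a connected graph $G$ with costs and delays $c,d:E(G)\to\mathbb Q_{>0}$, and a set of *pins*. Each pin $v$ has a position in $V(G)$ and a gate delay $d(v)\ge0$. A *net* $e$ consists of a root pin $r_e$ and a set $T_e$ of at most $k$ sink pins. As a vertex of a global routing graph represents a whole tile of the chip, we allow several pins at one position. We also allow parallel nets. There are no edge capacities.

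A *signal path* is a sequence $v_1,e_1,\dots,e_j,v_{j+1}$ in which $v_i$ is the root and $v_{i+1}$ is a sink of $e_i$. No signal path is closed. For a Steiner tree $A$ of a net, let $d_A(t)$ be the delay of its path from the root to $t$. Given a cycle time $\Delta$, we seek a tree $A_e$ for each net such that every signal path satisfies

$$\sum_{i=1}^{j}\big(d(v_i)+d_{A_{e_i}}(v_{i+1})\big)\le\Delta \tag{1}$$

and $\sum_e c(A_e)$ is minimum. We assume that the instance is feasible and denote the optimum by $OPT$. A *$(1+\epsilon,\gamma)$-approximation* satisfies (1) with right-hand side $(1+\epsilon)\Delta$ and costs at most $\gamma\cdot OPT$. The instance has *ratio* $\rho$ if $c\le d\le\rho c$ after scaling the costs. The case $\rho=1$ is called *uniform*.

In [13], a fractional solution of the uniform problem is computed, that is, a convex combination of trees for each net. It approximates both delay and cost within about 2.39. The oracle behind this result, the uniform cost-distance Steiner tree problem, has since been approximated within 2.05 [8] and 2.041 [19]. On a chip, however, only a small excess over the cycle time is acceptable, and the solution has to be integral.

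To our knowledge, the best guarantees for small $\epsilon$ ignore the coupling of the nets. Shallow-light trees [15] give a $(1+\epsilon,\mathcal O(\rho/\epsilon))$-approximation. In the rectilinear plane the cost factor drops to $\mathcal O(\log(1/\epsilon))$ [11, 2] (see also [7]), and shortest-path arborescences give $\mathcal O(\log k)$ with $\epsilon=0$ [21]. For a single net with prescribed delay bounds, the factors $(1+\epsilon,\mathcal O(k^{\alpha}))$ are known for all fixed $\epsilon,\alpha>0$ [3].

A related problem is the *discrete time-cost tradeoff problem*, in which partially ordered jobs can be accelerated at a price. Skutella [22] gave a $(1+\epsilon,1+1/\epsilon)$-approximation. Svensson [23] excluded constant factors for $\epsilon=0$ under the Unique Games Conjecture (UGC) [14], and bounded depth is treated in [4]. A net differs from a job in two ways. It has a vector of delays, and in the uniform case its fastest tree costs at most $k$ times as much as its cheapest one.

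### 1.1 Our Contribution

We obtain the following cost factors. Here $\kappa:=\max\{16,\min\{k,1/\epsilon\}\}$, with $1/0=\infty$.

| Instances | Delay factor | Net by net | This paper |
|---|---|---|---|
| uniform, $0<\epsilon\le1$ | $1+\epsilon$ | $\mathcal O(1/\epsilon)$ | $\Theta(1/\sqrt\epsilon)$ |
| ratio $\rho$, $0<\epsilon\le1/(20\rho)$ | $1+\epsilon$ | $\mathcal O(\rho/\epsilon)$ | $\Theta(\sqrt{\rho/\epsilon})$ |
| ratio $\rho$ | $1$ | $\rho k$ | $\rho k$ is optimal |
| 2D unit grid without holes, $0\le\epsilon\le1$ | $1+\epsilon$ | $\mathcal O(\log\kappa)$ | $\Theta(\log\kappa/\log\log\kappa)$ |

The algorithms are deterministic and return integral solutions. In the first two rows, the running time is $n^{\mathcal O(\rho^2/\epsilon)}$ for input size $n$. In the last row, it is polynomial for all $k$ and $\epsilon$.

The lower bounds assume the UGC and P $\neq$ NP. A proof of the UGC has been announced in a recent preprint [18], which would remove the first assumption. All lower bounds come from one reduction, which turns the rounding gap of a single net into hardness for netlists. For $\epsilon=0$ it loses nothing. In every fixed graph, it is therefore optimal to solve the fractional relaxation and then give each net the cheapest tree that meets its fractional delays.

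Section 2 contains the reduction. Section 3 recalls shallow-light trees and introduces delay budgets. The algorithm for general graphs is presented in Section 4, and the one for grids in Section 5. In Section 6 we apply the reduction to show that both are tight.

## 2 Hardness from the Gap of a Single Net

When we consider one net $(r,T)$, we identify pins with their positions and write $\delta_t:=\mathrm{dist}_{(G,d)}(r,t)$. A *fastest-path tree* is a Steiner tree $A$ with $d_A(t)=\delta_t$ for all $t\in T$.

A *mixture* consists of a net and Steiner trees $A_1,\dots,A_n$ for it, with repetitions allowed. We set

$$C:=\frac1n\sum_{i=1}^n c(A_i),\qquad D_t:=\frac1n\sum_{i=1}^n d_{A_i}(t),\qquad \Lambda:=2\max_{t\in T}D_t,$$

and require $C>0$. For $g>0$, the mixture has *gap* $(F,g)$ if every Steiner tree $A$ with $c(A)<F$ has a sink $t$ with $d_A(t)\ge D_t+g$.

We will arrange copies of the net in many layers. A good labeling of a unique game will let the copies imitate the mixture, by starting at different times. Without such a labeling, each layer of cheap trees will lose time $g$. Turning integrality gaps into unique games hardness is a well-established method [20, 16], and layered reductions for deadline problems appear in [23].

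A *unique game* is a bipartite multigraph with sides $U,V$ and a permutation $\psi$ of $[R]$ on each edge. A labeling of the vertices by $[R]$ satisfies an edge if $\psi$ maps the label of its first end to the label of its second end. Reversing the edge inverts $\psi$. The *value* is the largest fraction of edges that one labeling satisfies. The UGC states that for all $\zeta,s>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $s$.

We need degrees that do not depend on $\zeta$. They are provided by the degree reduction of [17, 5].

**Proposition 1.** *Assume the UGC. For every $s>0$ there is a $d_0$ such that, for every $\zeta>0$, the above hardness holds for games that are regular on each side and have maximum degree at most $d_0$.*

*Proof.* Start with soundness $s/3$. For some $d_1=d_1(s)$, one can construct $d_1$-regular multigraphs of every order whose nontrivial normalized eigenvalues have absolute value at most $s/3$ [12]. Replace each $v\in V$ by $\deg(v)$ copies, and take such a multigraph on $[\deg(v)]$. Replace the $j$-th edge at $v$ by $d_1$ edges with the same permutation, ending in the copies indexed by the neighbors of $j$.

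The value does not decrease. Conversely, fix a labeling of the new game. Let $p_a$ be the fraction of old edges at $v$ that the label $a$ would satisfy, and let $q_a$ be the fraction of copies labeled $a$. By the expander mixing lemma, the satisfied fraction of the new edges at these copies is at most

$$\sum_a \big(p_aq_a+\tfrac s3\sqrt{p_aq_a}\big)\le\max_a p_a+\tfrac s3.$$

So the value grows by at most $s/3$. Repeating the construction for $U$ yields degrees $d_1$ and $d_1^2$. □

The next statement follows from Theorem 3.1 of Dinur, Mossel and Regev [6], with $J(S)$ the set of coordinates that have large low-degree influence on the indicator function of $S$.

**Proposition 2 ([6]).** *Let $M$ be a symmetric, irreducible and aperiodic stochastic matrix on a finite set $\Omega$, and let $\tau>0$. There is a number $b$ such that, for every $R$, each $S\subseteq\Omega^R$ can be assigned a set $J(S)\subseteq[R]$ of size at most $b$ with the following property. If $S,S'$ have density at least $\tau$ and $\psi$ is a permutation with $\psi(J(S))\cap J(S')=\emptyset$, then some $x\in S$ and $x'\in S'$ satisfy $M(x_j,x'_{\psi(j)})>0$ for all $j\in[R]$.*

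Fix a mixture and a fastest-path tree $A_0$. Let $\eta>0$ be such that all numbers $(d_{A_i}(t)-D_t)/\eta$, for $0\le i\le n$ and $t\in T$, are integers. Let the integer $E\ge1$ bound their absolute values, and let $N\ge2E$. We define a set of *states* $\Omega:=[N]\times[n]$. The state $\omega=(h,i)$ has the starting time $\varphi(\omega):=h\eta$ and the tree

$$A(\omega):=\begin{cases}A_i&\text{if }h\le N-2E,\\ A_0&\text{otherwise.}\end{cases}$$

The following lemma says that, taken together, the states reach each sink as early as if they all had the average delay.

**Lemma 1.** *For every $t\in T$ there is a permutation $\pi_t$ of $\Omega$ with*

$$\varphi(\omega)+d_{A(\omega)}(t)-D_t\le\varphi(\pi_t(\omega))\qquad(\omega\in\Omega).$$

*Proof.* Move each state $\omega=(h,i)$ from height $h$ to height $h+(d_{A(\omega)}(t)-D_t)/\eta$. Fix an integer $y$. We claim that at most as many states cross the height $y+\frac12$ upward as downward.

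If $y\le0$, no state crosses upward. The same holds for $y\ge N-E$, because a crossing state would have $h>N-2E$, and states that use $A_0$ do not move up.

Now let $0<y<N-E$, and put $j_i:=(d_{A_i}(t)-D_t)/\eta$. The signed displacement of a state $(h,i)$ is at most $j_i$. Among the states with second coordinate $i$, at most $\max\{j_i,0\}$ therefore cross upward, and at least $\max\{-j_i,0\}$ cross downward. The claim follows from $\sum_{i=1}^n j_i=0$.

Thus, for every $y$, no more states end above $y$ than start above $y$. Sort the states once by final height and once by initial height, and let $\pi_t$ map the first list to the second. □

**Theorem 1.** *Assume the UGC. Fix $(G,c,d)$, a mixture with gap $(F,g)$, a number $\epsilon\ge0$, and*

$$0<\gamma<\Big(1-\frac{\epsilon\Lambda}{g}\Big)\frac FC .$$

*Then it is NP-hard to compute a $(1+\epsilon,\gamma)$-approximation for netlists in $(G,c,d)$ that consist of copies of the given net and of two-pin nets.*

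*Proof.* Let $\xi\in(0,1)$ be small. We choose the remaining constants in the following order.

- Take $\eta\le\xi$, then $E$, and then $N\ge2E/\xi$. Put $W:=N\eta$, and take an integer $L\ge W/\xi$.
- Put $\Delta:=L(\Lambda+\eta)+W$ and $\Gamma:=(1+\epsilon)\Delta+\Lambda+g$.
- Let $M$ move $(h,i)$ to $(h',i')$ as follows. The index $i'$ is uniform. Each neighbor of $h$ in $[N]$ is chosen as $h'$ with probability $1/3$, and otherwise $h'=h$.
- Obtain $b$ from Proposition 2 for $\tau:=\xi/(|T|+1)$.
- Apply Proposition 1 with $s:=\xi/(\Gamma b^2)$ and $\zeta:=\xi/(2(d_0+1)^{L+1})$.

Note that $M(\omega,\omega')>0$ implies $\varphi(\omega)\le\varphi(\omega')+\eta$. We also set $D_r:=\delta_r:=0$ and $\pi_r:=\mathrm{id}$, so that Lemma 1 holds for $t=r$.

*Construction.* Given a game, let $V_\ell:=U$ for even $\ell$ and $V_\ell:=V$ for odd $\ell$. For $0\le\ell\le L$, $v\in V_\ell$, $x\in\Omega^R$ and $t\in T\cup\{r\}$, create a pin $t(\ell,v,x)$ at position $t$ with gate delay zero. For $\ell<L$, connect the pins of $(\ell,v,x)$ by $Z/(|V_\ell||\Omega|^R)$ parallel copies of the given net. Each of these $L$ layers then has $Z$ copies.

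Consider a game edge from $v\in V_\ell$ to $v'\in V_{\ell+1}$ with permutation $\psi$. For $t\in T\cup\{r\}$, add a *link* from $t(\ell,v,x)$ to $r(\ell+1,v',x')$ whenever

$$M(\pi_t(x_j),x'_{\psi(j)})>0\qquad\text{for all } j\in[R].$$

A link consists of two consecutive two-pin nets. Their common pin is new, has position $t$, and has gate delay $\Lambda-D_t-\delta_t\ge0$. So the delay of a link is at least $\Lambda-D_t$, with equality on fastest paths.

Choose $Z$ as a multiple of $|U||V||\Omega|^R$ that is large enough for these fastest paths to cost at most $\xi LZ$ in total. The cycle time is $\Delta$. The instance has polynomial size, and fastest-path trees form a feasible solution.

*Completeness.* Suppose that a labeling $v\mapsto j(v)$ violates at most a $\zeta$-fraction of the edges. Call $(\ell,v)$ *bad* if $v$ is within distance $\ell$ of an end of a violated edge in the game graph. Layer $\ell$ has at most $2\zeta d_0(d_0+1)^L|V_\ell|\le\xi|V_\ell|$ bad pairs.

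If $(\ell,v)$ is bad, the nets of $(\ell,v,x)$ use $A_0$, and their root gets the time $\ell(\Lambda+\eta)+W$. Otherwise they use $A(x_{j(v)})$, and their root gets the time $\ell(\Lambda+\eta)+\varphi(x_{j(v)})$. Links use fastest paths.

We check that a signal leaving a root on time reaches the next root on time. By Lemma 1 and $d_{A_0}(t)\le D_t$, it arrives in layer $\ell+1$ by time $\ell(\Lambda+\eta)+\Lambda+W$. This suffices if $(\ell+1,v')$ is bad. Otherwise $(\ell,v)$ is not bad either, and the game edge is satisfied. The signal then arrives by

$$\ell(\Lambda+\eta)+\Lambda+\varphi(\pi_t(x_{j(v)}))\le(\ell+1)(\Lambda+\eta)+\varphi(x'_{j(v')}).$$

All these times are at most $\Delta$, so (1) holds. At most a $\xi$-fraction of the states have $h>N-2E$. Hence

$$OPT\le LZ\,\big(C+2\xi c(A_0)+\xi\big). \tag{2}$$

*Soundness.* Suppose that the game has value at most $s$. Consider a solution in which all signal paths have delay at most $(1+\epsilon)\Delta$. Let $a(\ell,v,x)\in[0,(1+\epsilon)\Delta]$ be the largest delay of a signal path ending in $r(\ell,v,x)$.

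Let $m(\ell,v)$ be the smallest number for which

$$S'(\ell,v):=\{x: a(\ell,v,x)\le m(\ell,v)\}$$

has density at least $\tau$. Then less than a $\tau$-fraction of the $x$ have $a(\ell,v,x)<m(\ell,v)$.

For $\ell<L$, call $(\ell,v)$ *cheap* if, for at least a $\xi$-fraction of the $x$, some net of $(\ell,v,x)$ has a tree of cost less than $F$. We choose $t\in T\cup\{r\}$ and a set $X\subseteq\Omega^R$ of density at least $\tau$ on which $a(\ell,v,x)\ge m(\ell,v)$.

- If $(\ell,v)$ is not cheap, take $t=r$ and let $X$ consist of all such $x$.
- If it is cheap, use $\xi-\tau=|T|\tau$ and the gap of the mixture. They give a sink $t$ and a set $X$ such that, in addition, each $x\in X$ has a tree with delay at least $D_t+g$ to $t$.

Let $S(\ell,v)$ be the image of $X$ under the coordinatewise application of $\pi_t$.

Fix $\ell<L$. Call a game edge from $v\in V_\ell$ to $v'$ *matched* if $\psi(J(S(\ell,v)))$ meets $J(S'(\ell+1,v'))$. Choosing random labels from these sets satisfies each matched edge with probability at least $1/b^2$. So at most a $b^2s$-fraction of the edges are matched.

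For an unmatched edge, Proposition 2 yields a link from $t(\ell,v,x)$ with $x\in X$ to a root indexed by $S'(\ell+1,v')$. Therefore

$$m(\ell+1,v')-m(\ell,v)\ge\Lambda+g\cdot\mathbf 1[(\ell,v)\text{ is cheap}].$$

For a matched edge, this inequality fails by at most $\Gamma$. Both ends of a random game edge are uniformly distributed. Let $f$ be the fraction of cheap pairs, averaged over the $L$ layers. Averaging over the edges and summing over $\ell$ gives

$$(1+\epsilon)\Delta\ge L(\Lambda+gf-\Gamma b^2s),\qquad\text{so}\qquad f\le\frac{\epsilon\Lambda+(3+2\epsilon)\xi}{g}.$$

The solution costs at least $LZ(1-f)(1-\xi)F$. For sufficiently small $\xi$, this exceeds $\gamma$ times the bound in (2). □

For a mixture, let $F_0$ be the minimum cost of a tree with $d_A(t)\le D_t$ for all $t$. Let $\gamma_k(G,c,d)$ be the supremum of $F_0/C$ over all mixtures with at most $k$ sinks. This is the integrality gap for a single net with prescribed delay bounds.

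**Corollary 1.** *Fix $(G,c,d)$ and $k$. Netlists in $(G,c,d)$ admit a polynomial-time $(1,\gamma_k(G,c,d))$-approximation. Assuming the UGC, every smaller constant factor is NP-hard to achieve.*

*Proof.* As $G$ is fixed, each net has a bounded number of Steiner trees. So the fractional relaxation is a linear program of polynomial size (see (3) below). A rational optimum solution assigns a mixture to each net whose pins are not all at one position. Replace it by a tree that attains $F_0$.

Conversely, there are only finitely many trees, so every mixture has gap $(F_0,g)$ for some $g>0$. Apply Theorem 1 with $\epsilon=0$. □

## 3 Delay Budgets and Shallow-Light Trees

From now on $c\le d\le\rho c$. We call *budgets* $y_{e,t}\ge0$ *feasible* if there are arrival times $a(v)\in[0,\Delta]$ for all pins with

$$a(r_e)+d(r_e)+y_{e,t}\le a(t)\qquad(e\text{ a net},\ t\in T_e). \tag{3}$$

The delays of any feasible solution are feasible budgets. Conversely, trees with $d_{A_e}(t)\le(1+\epsilon)y_{e,t}$ exceed the cycle time by at most a factor $1+\epsilon$. Both of our algorithms find budgets by linear programming and then treat each net separately. We drop the index $e$. Sinks at the position of their root get budget zero and are otherwise ignored.

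Let $C_{SMT}$ be the minimum cost of a Steiner tree for a net. A fastest-path tree costs at most $\sum_t\delta_t\le\rho k\,C_{SMT}$. This gives a $(1,\rho k)$-approximation. For $\alpha>0$, the shallow-light algorithm of [15], started from a 2-approximate Steiner tree, computes in polynomial time a tree $B$ with

$$d_B(t)\le(1+\alpha)\delta_t\quad(t\in T),\qquad c(B)\le2\Big(1+\frac{2\rho}\alpha\Big)C_{SMT}; \tag{4}$$

see [13, Section 5].

We will reuse its scanning step. Given a Steiner tree $B$, walk around it from $r$, traversing each edge twice. Let $\mathrm{tour}(t,t')$ be the delay of the part of this walk between the first visits of $t$ and $t'$. It is an upper bound on the delay between $t$ and $t'$ in $B$, and hence on $|\delta_t-\delta_{t'}|$.

**Lemma 2.** *Let $S\subseteq T$, with radii $b_t\ge0$ for $t\in S$. The following sets can be found in polynomial time.*

*(a) A set $P\subseteq S$ with $\sum_{p\in P}b_p\le2d(B)$ such that each $t\in S$ has a $p\in P\cup\{r\}$ with $\mathrm{tour}(t,p)\le b_t$. The elements of $P$ have distinct positions.*

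*(b) If all radii are at most $d(B)$, a set $P\subseteq S$ with $\sum_{p\in P}b_p\le3d(B)$ such that each $t\in S$ has a $p\in P$ with $\mathrm{tour}(t,p)\le b_p$.*

*Proof.* Scan $S$ in the order of the walk, and let $p$ be the element selected last. For (a), start with $p=r$ and select $t$ if $\mathrm{tour}(t,p)>b_t$. For (b), select the first element of $S$, and then select $t$ if $\mathrm{tour}(t,p)>b_p$. The selected radii, except for the last one in (b), are bounded by disjoint parts of the walk. The walk has delay $2d(B)$. □

## 4 Improved Approximation for Uniform and Bounded-Ratio Netlists

Consider the uniform case for a moment. Sinks whose budget exceeds $\delta_t$ by a factor $1+\sqrt\epsilon$ can be served by a shallow-light tree at cost $\mathcal O(C_{SMT}/\sqrt\epsilon)$. For any other sink, the fractional delay is close to the smallest possible delay. A random tree from the fractional solution then meets the budget up to a factor $1+\epsilon$ with probability $\Omega(\sqrt\epsilon)$. This suggests sampling about $1/\sqrt\epsilon$ trees.

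Two difficulties remain. We need a relaxation that we can solve with almost no loss in delay. We also have to repair the sinks missed by the sample without losing a logarithmic factor.

Let $0<\epsilon\le1/(6\rho)$, and put

$$\sigma:=\sqrt{\rho\epsilon}\le1,\qquad \lambda:=\lceil\sqrt{\rho/\epsilon}\,\rceil,\qquad q:=\lceil\rho^2/\epsilon\rceil .$$

Algorithm 1 gives an overview, and its steps are explained below.

---
**Algorithm 1:** Steiner Netlist Approximation

**Input:** A feasible netlist instance with ratio $\rho$, and $0<\epsilon\le1/(6\rho)$.
**Output:** A Steiner tree for each net.

1. For each net, compute a tree $B$ by (4) with $\alpha=\rho$. Compute *ports* $P\subseteq T$ by Lemma 2(a) with $b_t=\epsilon\delta_t$.
2. Solve the linear program (6).
3. For each net:
   1. Choose *margins* $u_p$ for $p\in P$ by (7). Compute $P'\subseteq P$ by Lemma 2(b) with $b_p=u_p\delta_p/2$.
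   2. Set $H:=B$. Add each component $K$ to $H$ independently with probability $\min\{1,\lambda x_K\}$.
   3. For each $p\in P'$, add a fastest $r$-$p$-path unless some added component $K\ni p$ has $d_K(p)\le y_p+(\epsilon-u_p)\delta_p$.
   4. Return a shortest path tree of $(H,d)$ from $r$ to $T$.
---

After Step 1 we have

$$c(B)\le6C_{SMT},\qquad d_B(t)\le2\rho\delta_t\quad(t\in T),\qquad\sum_{p\in P}\delta_p\le\frac{2\rho}{\epsilon}c(B). \tag{5}$$

Since $\mathrm{tour}(t,r)\ge\delta_t>\epsilon\delta_t$, every sink $t$ has a port $p$ with $\mathrm{tour}(t,p)\le\epsilon\delta_t$.

For each pair of vertices we prepare a polynomial list of paths, using the scaling technique of [9]. For every edge $f$, round all costs up to multiples of $c(f)/|V(G)|$. For every $j\le|V(G)|^2$, find by dynamic programming a fastest path whose rounded cost is at most $j$ such units. Any path can then be replaced by a listed path that is no slower and costs at most twice as much. To see this, let $f$ be its most expensive edge.

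A *component* $K$ is an arborescence with at most $4q$ nodes, together with a position for each node and a listed path for each arc. Its root has position $r$, and its leaves are distinct ports. We write $p\in K$ if the port $p$ is a leaf. Let $c(K)$ be the sum of the costs of its paths, and let $d_K(p)$ be the sum of the delays from the root to $p$. For input size $n$ there are $n^{\mathcal O(q)}$ components.

The linear program minimizes the sum of $\sum_Kc(K)x_K$ over all nets. Its constraints are $x\ge0$, the inequalities (3), and, for each net,

$$\begin{aligned}
&\sum_{K\ni p}x_K=1,\qquad\sum_{K\ni p}x_Kd_K(p)\le y_p&&(p\in P),\\
&y_t\ge\delta_t,\qquad |y_t-y_{t'}|\le\mathrm{tour}(t,t')&&(t,t'\in T).
\end{aligned}\tag{6}$$

**Lemma 3.** *The linear program has a solution of value at most $62\cdot OPT$.*

*Proof.* Let $A$ be the tree of a net in an optimum solution. Let $A^*$ be a shortest path tree of $(A\cup B,d)$ from $r$, and put $y_t:=d_{A^*}(t)$. Since $y_t\le d_A(t)$, these budgets are feasible. They satisfy the second line of (6), and $y_t\le2\rho\delta_t$ by (5).

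Prune $A^*$ to the ports. Using edges of cost and delay zero, make the ports leaves and give every node at most two children. Traverse the tree bottom-up, and cut off a subtree as soon as it contains at least $q$ ports. Each cut-off piece has at most $2q$ ports. Fewer than $q$ ports stay attached to $r$.

Connect the top vertex $v$ of each cut-off piece to $r$ by a fastest path. This increases no delay. For every port $p$ in the piece, the path costs at most $d_{A^*}(v)\le y_p\le2\rho\delta_p$. Averaging over the ports of each piece and using (5), the new paths cost at most

$$\frac{2\rho}{q}\sum_{p\in P}\delta_p\le4c(B).$$

In each piece, including the one left at $r$, delete the branches without ports and suppress the non-root nodes with one child. At most $4q$ nodes remain. Replace each resulting arc by a listed path that is no slower and costs at most twice as much. We obtain components that partition $P$ and satisfy $d_K(p)\le y_p$. Their total cost is at most $2(c(A)+5c(B))\le62c(A)$. Set $x_K=1$ for these components. □

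We now define the margins. For a port $p$, draw a component $K\ni p$ with probability $x_K$, and put

$$X_p:=\frac{y_p+\epsilon\delta_p-d_K(p)}{\delta_p},\qquad\sigma_p:=\frac{y_p+\epsilon\delta_p-\delta_p}{\delta_p}.$$

Then $X_p\le\sigma_p$ and $\mathbb E(X_p)\ge\epsilon$. We choose

$$\begin{aligned}
&u_p:=\sigma&&\text{if }\sigma_p\ge\sigma,\\
&u_p\in(0,\sigma_p]\ \text{ with }\ \Pr(X_p\ge u_p)\ge\frac{\epsilon}{2\sqrt{\sigma u_p}}&&\text{if }\sigma_p<\sigma.
\end{aligned}\tag{7}$$

In the second case such a value exists, since otherwise

$$\mathbb E(X_p)\le\int_0^{\sigma_p}\Pr(X_p\ge u)\,du<\int_0^\sigma\frac{\epsilon}{2\sqrt{\sigma u}}\,du=\epsilon .$$

It can be found among the values of $X_p$.

A port that is reached with a large margin can serve a long part of the walk. Ports with small margins may be numerous, but by (7) each of them is very likely to be served by the sample. The next lemma balances these two effects.

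**Lemma 4.** *For each net, the graph $H$ contains an $r$-$t$-path of delay at most $(1+6\epsilon)y_t$ for every $t\in T$. Moreover,*

$$\mathbb E(c(H))\le\lambda\sum_Kc(K)x_K+49\lambda\, c(B).$$

*Proof.* Let $d_H(t)$ be the smallest delay of an $r$-$t$-path in $H$. Since $u_{p'}\le\sigma_{p'}$, Step 3.3 ensures

$$d_H(p')\le y_{p'}+(\epsilon-u_{p'})\delta_{p'}\qquad(p'\in P').$$

Each port $p$ has a $p'\in P'$ with $\mathrm{tour}(p,p')\le u_{p'}\delta_{p'}/2$. As $u_{p'}\le1$, this implies $\delta_{p'}\le2\delta_p$. By (6),

$$d_H(p)\le y_p+(\epsilon-u_{p'})\delta_{p'}+2\,\mathrm{tour}(p,p')\le y_p+2\epsilon\delta_p .$$

Each sink $t$ has a port $p$ with $\mathrm{tour}(t,p)\le\epsilon\delta_t$, and thus $\delta_p\le2\delta_t$. Hence

$$d_H(t)\le y_t+2\epsilon\delta_p+2\,\mathrm{tour}(t,p)\le y_t+6\epsilon\delta_t\le(1+6\epsilon)y_t .$$

The sampled components have expected cost at most $\lambda\sum_Kc(K)x_K$. Consider $p\in P'$ with $\sigma_p<\sigma$. By (7) and $\lambda\epsilon\ge\sigma$, Step 3.3 adds a path for $p$ with probability at most

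$$\exp\big(-\lambda\Pr(X_p\ge u_p)\big)\le\exp\Big(-\frac12\sqrt{\sigma/u_p}\Big)\le\frac{8u_p}\sigma,$$

where we used $e^{-w}\le2/w^2$. If $\sigma_p\ge\sigma$, the bound $8u_p/\sigma$ is trivial.

The path for $p$ costs at most $\delta_p$. Lemma 2(b) gives $\sum_{p\in P'}u_p\delta_p\le6d(B)\le6\rho c(B)$. So the expected cost of Step 3.3 is at most $48(\rho/\sigma)c(B)\le48\lambda c(B)$. Adding $c(B)$ completes the proof. □

**Theorem 2.** *For instances of size $n$ and ratio $\rho$, and for $0<\epsilon\le1/\rho$, a $(1+\epsilon,\mathcal O(\sqrt{\rho/\epsilon}))$-approximation can be computed deterministically in time $n^{\mathcal O(\rho^2/\epsilon)}$.*

*Proof.* Run Algorithm 1 with $\epsilon/6$ in place of $\epsilon$. The delay bound follows from Lemma 4 and (3). By (5) and Lemmas 3 and 4, the expected cost is $\mathcal O(\lambda)\cdot OPT$.

The estimate in Lemma 4 bounds the costs of the sampled components plus $\delta_p$ for each path added in Step 3.3. The expectation of this sum can be computed exactly after fixing any subset of the sampling decisions. So the method of conditional expectations makes the algorithm deterministic. The running time is dominated by the linear program. □

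**Corollary 2.** *For every fixed $\epsilon\in(0,1]$, the uniform delay-constrained Steiner netlist problem has a polynomial-time $(1+\epsilon,\mathcal O(1/\sqrt\epsilon))$-approximation.*

The splitting in Lemma 3 is the one used in [13], and sampling small components from a linear program is familiar from [1]. In [13], a short tree is split, and the result is compared with the lower bounds $C_{SMT}$ and $\delta_t$. Here the optimum solution is split, and only in the analysis. This preserves its delays, so the algorithm can use the slack that the netlist actually offers.

## 5 Grids without Holes

In this section $G$ is an explicitly given two-dimensional rectangular grid with $c\equiv d\equiv1$, and $0\le\epsilon\le1$.

A flow relaxation suffices here. Each net has a capacity $x_f\ge0$ on every edge $f$. Each of its sinks $t$ has a unit $r$-$t$-flow that puts at most $x_f$ on $f$, counting both directions. The budget $y_t$ is the total length of this flow. We minimize the sum of $x(E(G))$ over all nets subject to (3). The optimum value is at most $OPT$.

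For each net, let $B$ be a 2-approximate Steiner tree, and define the slack

$$s_t:=(1+\epsilon)y_t-\delta_t\ge\epsilon\delta_t.$$

Lemma 2(a) with $b_t=s_t/2$ yields ports $P$ with

$$\sum_{p\in P}s_p\le4c(B),\qquad|P|\le c(B). \tag{8}$$

We add to $B$ a network that contains a shortest $r$-$p$-path for every port $p$, and return a shortest path tree of the union. Let $p\in P\cup\{r\}$ be the element assigned to a sink $t$. Then $t$ has delay at most

$$\delta_p+\mathrm{tour}(t,p)\le\delta_t+2\,\mathrm{tour}(t,p)\le(1+\epsilon)y_t. \tag{9}$$

It remains to find a short network for the ports. We put $r$ at the origin and treat the four closed quadrants separately. By symmetry, assume that all ports $p=(p_1,p_2)$ are nonnegative, and write $\|p\|=p_1+p_2$.

For an integer $1\le z\le\|p\|$, the *shadow* of $p$ at level $z$ is the interval $I_p(z):=[z-p_2,\,p_1]$. It has length $\|p\|-z$. Let $\nu(z)$ be the maximum number of pairwise disjoint shadows at level $z$. The following bound is essentially due to Rao, Sadayappan, Hwang and Shor [21]. We include a proof with a weaker constant.

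**Lemma 5.** *A network of length at most $3\sum_{z\ge1}\nu(z)$ that contains a shortest path from $r$ to each port can be computed in polynomial time.*

*Proof.* Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. Treat $r$ as an additional port. We maintain a list of pairwise incomparable points, sorted by their first coordinate. For $z=\max_p\|p\|,\dots,0$ we perform a round with two steps.

1. While two consecutive points satisfy $\|q\wedge q'\|\ge z$, connect both to $q\wedge q'$ by monotone paths and replace them by $q\wedge q'$.
2. For each port $p$ with $\|p\|=z$, connect all listed points $q\ge p$ to $p$ by monotone paths, delete them, and insert $p$.

After round $z$, any two listed points satisfy $\|q\wedge q'\|<z$. So each point enters the list in the round given by its norm. Its connecting path is as long as the number of rounds after which it is listed. If $n_z$ points are listed after round $z$, the network thus has length at most $\sum_{z\ge1}n_z$.

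We claim that for any two consecutive points $q,q'$, some port $p\le q\vee q'$ has already been inserted. Step 1 does not change the maxima with the two neighboring points. In Step 2 the deleted points are consecutive, and every new consecutive pair contains $p$. This proves the claim.

Let $q^1,\dots,q^{n_z}$ be the list after round $z\ge1$. By the claim, each interval $[z-q^{2i-1}_2,\,q^{2i}_1]$ contains a shadow. These intervals are disjoint because $q^{2i}_1+q^{2i+1}_2<z$. Hence $n_z\le2\nu(z)+1\le3\nu(z)$. □

**Lemma 6.** *For every $\mu\ge2$,*

$$\sum_{z\ge1}\nu(z)\le(4\mu+4)\,c(B)+(6+4\log_\mu\kappa)\,x(E(G)).$$

*Proof.* Only levels $z\le c(B)$ have shadows. At each level fix a maximum family of disjoint shadows.

Every shadow meets $[0,z]$, so at most two members of the family are not contained in $[0,z]$. We discard them. Over all levels, this affects at most $2c(B)$ shadows.

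We also discard $I_p(z)$ if it is shorter than $\mu s_p+c(B)/k$. For a given $p$ this happens at no more than $\mu s_p+c(B)/k+1$ levels. By (8), at most $(4\mu+2)c(B)$ shadows are discarded in this way.

Since $s_p\ge\epsilon z$ and $c(B)\ge z$, the length $h_p$ of each remaining shadow satisfies

$$h_p\ge\mu s_p,\qquad z/\kappa\le h_p\le z. \tag{10}$$

Let $I_p^+$ be this shadow, extended by $s_p$ on both sides. Let $w_z(u)$ be the total capacity of the edges from $(u,z-u)$ to points with coordinate sum $z-1$. Then $\sum_z\sum_uw_z(u)\le x(E(G))$.

Decompose the flow to $p$ into paths, ignoring cycles. Their average excess over $\|p\|$ is at most $s_p$. So at least half of the flow uses paths with excess at most $2s_p$. On such a path, neither coordinate exceeds that of $p$ by more than $s_p$. The path enters level $z$ from level $z-1$ at some point, whose first coordinate therefore lies in $I_p^+$. Consequently,

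$$\sum_{u\in I_p^+}w_z(u)\ge\frac12. \tag{11}$$

Finally, fix $u$, and consider the remaining shadows that lie strictly to the left of $u$ and have $u\in I_p^+$. If $I_{p'}(z)$ lies to the left of $I_p(z)$, its extension covers all of $I_p(z)$. Thus $s_{p'}>h_p$, and $h_{p'}>\mu h_p$. By (10), there are at most $1+\log_\mu\kappa$ such shadows.

The same holds to the right of $u$, and at most one member of the family contains $u$. So $u$ lies in at most $3+2\log_\mu\kappa$ of the intervals $I_p^+$. Summing (11) over all remaining shadows and all levels proves the lemma. □

**Theorem 3.** *For two-dimensional rectangular grids with $c\equiv d\equiv1$ and every $\epsilon\in[0,1]$, a $(1+\epsilon,\mathcal O(\log\kappa/\log\log\kappa))$-approximation can be computed in polynomial time, where $\kappa=\max\{16,\min\{k,1/\epsilon\}\}$.*

*Proof.* The delay bound follows from (9) and (3). Apply Lemmas 5 and 6 in each quadrant with $\mu=\sqrt{\log_2\kappa}\ge2$. Both $\mu$ and $\log_\mu\kappa$ are $\mathcal O(\log\kappa/\log\log\kappa)$. Summed over all nets, the terms $c(B)$ amount to at most $2\cdot OPT$, and the terms $x(E(G))$ to at most $OPT$. □

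## 6 Application: Matching Lower Bounds

By Theorem 1, each lower bound requires only one net. In both constructions we mix a cheap, slow tree with a small share of an expensive, fast tree. The first graph is a ladder, which is a two-dimensional grid with holes.

**Theorem 4.** *Assume the UGC and fix a rational $\rho\ge1$. For instances of ratio $\rho$, even in two-dimensional grids with holes and unit edge delays, it is NP-hard to compute*

*(a) a $(1,\gamma)$-approximation for nets with at most $k$ sinks, for any fixed $k$ and $\gamma<\rho k$;*

*(b) a $(1+\epsilon,\frac1{144}\sqrt{\rho/\epsilon})$-approximation, for any fixed $0<\epsilon\le1/(20\rho)$.*

*Proof.* The graph consists of the rows $[0,Q+1]\times\{2j\}$ for $0\le j\le k$ and the two columns $\{0,Q+1\}\times[0,2k]$. The root is $(0,0)$, and the sinks are $t_j=(Q,2j)$ for $1\le j\le k$. The $Q$ edges to the left of each sink cost $\rho$ each. All other edges cost 1.

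The *fast* tree consists of the left column and the $kQ$ edges to the left of the sinks. It costs $2k+\rho kQ$ and has delay $Q+2j$ to $t_j$. The *slow* tree consists of the bottom row, the right column, and one edge to each sink. It costs $Q+1+3k$ and has delay $Q+2j+2$ to $t_j$.

Mix them, giving a rational share $p>0$ to the fast tree. Then $D_{t_j}=Q+2j+2-2p$. A tree of cost less than $\rho kQ$ misses an edge to the left of some sink $t_j$. It reaches $t_j$ from the right, with delay at least $Q+2j+2$. So the mixture has gap $(F,g)=(\rho kQ,2p)$.

As $Q\to\infty$ and $p\to0$, the quotient $F/C$ tends to $\rho k$. This proves (a).

For (b), take $k=Q=\lfloor(20\rho\epsilon)^{-1/2}\rfloor\ge1$ and $p=1/\lceil\rho k\rceil$. Then $C\le8k$, $\Lambda\le10k$ and $g\ge1/(\rho k)$. Hence $\epsilon\Lambda/g\le10\rho\epsilon k^2\le1/2$, and

$$\Big(1-\frac{\epsilon\Lambda}g\Big)\frac FC\ge\frac{\rho k}{16}\ge\frac{\sqrt{\rho/\epsilon}}{32\sqrt{20}}>\frac{\sqrt{\rho/\epsilon}}{144}.$$

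Theorem 1 completes the proof. □

Without holes, fast paths can share wires much more easily. To prevent this, we place the sinks at widely separated scales.

**Theorem 5.** *Assume the UGC. There are constants $\alpha,\kappa_0>0$ with the following property. For any fixed $k$ and $\epsilon\ge0$ with $\kappa=\min\{k,1/\epsilon\}\ge\kappa_0$, it is NP-hard to compute a $(1+\epsilon,\alpha\log\kappa/\log\log\kappa)$-approximation in two-dimensional rectangular grids with $c\equiv d\equiv1$.*

*Proof.* For $m\ge2$, let $w_j:=(4m^2)^j$ and $H:=mw_m$. The grid is $[-H,0]\times[0,H]$, and the root is $(-H,0)$. For $1\le j\le m$, group $j$ consists of the sinks

$$(-w_j,\ i\,mw_j),\qquad 1\le i\le H/(mw_j).$$

There are at most $H$ sinks in total.

The slow tree consists of the bottom row, the right column, and a horizontal segment from that column to each sink. It costs at most $3H$, and it has delay $\delta_t+2w_j$ to a sink $t$ of group $j$. The fast tree consists of the bottom row and the $m$ columns through the sinks. It costs $(m+1)H$ and has delays $\delta_t$. With a share $1/m$ for the fast tree, we obtain

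$$C\le5H,\qquad D_t=\delta_t+2w_j-2w_j/m,\qquad\Lambda\le6H.$$

We show that this mixture has gap $(mH/2,1)$. Let $A$ be a tree with $d_A(t)<D_t+1$ for all sinks. The path to a sink $t$ of group $j$ exceeds $\delta_t$ by less than $2w_j-w_j/m$. So its first coordinate stays below $-w_j/(2m)$.

On the last $mw_j/2$ edges of this path, the first coordinate is at least $-w_j-mw_j/2>-w_{j+1}/(2m)$. These final segments thus lie in disjoint vertical strips for different groups. Within one group they are edge-disjoint, because the sinks are at least $mw_j$ apart. Each group therefore contributes $H/2$ edges, and $c(A)\ge mH/2$.

Choose the largest $m$ with $12H\le\kappa$. Since $H=2^{\mathcal O(m\log m)}$, we have $m=\Omega(\log\kappa/\log\log\kappa)$. The net has at most $k$ sinks, and $\epsilon\Lambda\le1/2$. By Theorem 1, every cost factor below $m/20$ is NP-hard to achieve. □

## 7 Conclusion

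Optimizing all nets together gives asymptotically better guarantees than building shallow-light trees one at a time. For uniform instances and a delay factor $1+\epsilon$ with fixed $\epsilon$, the cost factor improves from $\mathcal O(1/\epsilon)$ to $\mathcal O(1/\sqrt\epsilon)$. In two-dimensional unit grids without holes, the cycle time can be met exactly at a cost factor $\mathcal O(\log k/\log\log k)$. Assuming the UGC and P $\ne$ NP, neither factor can be improved by more than a constant.

We do not know whether the factor $\mathcal O(1/\sqrt\epsilon)$ can be achieved in time polynomial in $1/\epsilon$. Our hard instances have long signal paths, so better factors may exist for netlists of small depth. Edge capacities, as needed in timing-constrained global routing [10], are not covered by our algorithms.
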